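\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A time-delayed dispersive equation]{A short proof of exponential stability for a nonlinear dispersive equation with a small time-delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the equation $u_t-\nu u_{xx}+\mu u_{xxxx}+u(x,t-\tau)u_x+a(x)u=0$ on a bounded interval with clamped ends. Ammari, Chentouf and Smaoui proved that its solutions decay exponentially in $H^2$ when the delay is small in terms of the initial history, $\nu$ is small, and $a$ is smooth and positive with sign conditions on two of its derivatives. We obtain this theorem by integrating one differential inequality for one quadratic energy. The delay must still be small in terms of the history, but the coefficients need only satisfy $\mu>0$, $\nu\ge0$ and $0\le a\in L^\infty$. The constants are explicit and the proof is self-contained.
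\end{abstract}

\subjclass[2020]{35B35, 35K35, 35R10}
\keywords{Fourth-order equation, time-delay, exponential stability, energy method}

\maketitle

\section{Introduction}

The convection term $uu_x$ is common to the Burgers, Korteweg--de Vries and Kuramoto--Sivashinsky equations. Under Dirichlet or periodic boundary conditions it is orthogonal to $u$, so it does not affect the $L^2$ energy, however large the solution is. A time-delay in the convecting velocity destroys this orthogonality.

The model case is the delayed Burgers equation
\[
u_t(x,t)-\nu u_{xx}(x,t)+u(x,t-\tau)u_x(x,t)=0 .
\]
Liu \cite{liu} showed by a Lyapunov argument that its solutions with Dirichlet conditions decay exponentially for small $\tau$. Periodic conditions were treated in \cite{sm}, and a proof based on a fixed point and the comparison principle was given in \cite{tw}. We refer to \cite{ku1,ku2} for energy estimates for a delayed Burgers equation on the line, and to \cite{zhu} for a delayed Kuramoto--Sivashinsky equation.

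This article concerns the fourth-order problem
\begin{equation}\label{P}
\left\{
\begin{array}{ll}
u_t-\nu u_{xx}+\mu u_{xxxx}+u(x,t-\tau)\,u_x+a(x)u=0, & x\in I,\ t>0,\\
u(0,t)=u(\ell,t)=u_x(0,t)=u_x(\ell,t)=0, & t>0,\\
u(x,s)=v(x,s), & x\in I,\ s\in[-\tau,0],
\end{array}
\right.
\end{equation}
where $I=(0,\ell)$, $\tau>0$, and all functions are real-valued. Throughout, we assume that
\begin{equation}\label{H}
\mu>0,\qquad \nu\ge0,\qquad a\in L^\infty(I),\qquad a\ge0 .
\end{equation}

Ammari, Chentouf and Smaoui \cite[Theorem 3.2]{acs} proved that, given a history $v\in C([-\tau,0];H_0^2(I))$, there are $M,\hat\tau,\tilde\omega>0$ such that $\tau<\hat\tau$ implies
\begin{equation}\label{goal}
\|u_{xx}(t)\|_{L^2(I)}^2\le \frac{M^2}{4}\,e^{-\tilde\omega t},\qquad t>0 .
\end{equation}
They assume that $\nu>0$ is small and that $a$ is of class $C^4$, with $a>a_0>0$, $a''\le0$ and $a^{(4)}\ge0$. Their proof adapts \cite{liu} and has six steps. Under a provisional bound on $u_{xx}$, the multipliers $u$ and $u_t$ give decay in $L^2$, from which several weighted integral estimates are derived. A third multiplier, $u_{xxxx}$, and a Gronwall-type lemma then transfer the decay to $H^2$. The restrictions on $\nu$ and $a$ come from this last part. The same authors later treated the case $a=0$ by means of Schauder's fixed point theorem \cite{acs2}, so the fact that damping is unnecessary is due to them. (Our description of \cite{acs2} rests on the account in \cite[Section 1.2]{cgk}.)

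Our purpose is to give a simpler proof of \eqref{goal}. It works under \eqref{H} alone, for delays that are small in terms of the size of $v$. Write the equation as $u_t+Au=-u(t-\tau)u_x$. We take the squared norm of both sides and add a multiple of the $L^2$ energy identity. For a suitable constant $K$, and as long as $u$ stays in a given ball of $L^2$, the energy $E=\|A^{1/2}u\|^2+K\|u\|^2$ then satisfies
\[
E'+\lambda E+\|u_t\|^2\le K^2\|u(t)-u(t-\tau)\|^2 ,
\]
where $\lambda$ is the first eigenvalue of $A$ and the norms are those of $L^2(I)$. For small $\tau$, one integration shows both that $u$ never leaves the ball and that it decays in $H^2$. There is no passage from $L^2$ decay to $H^2$ decay, and the stability proof uses neither a Gronwall-type lemma nor a fixed point.

The individual tools are known. From \cite{liu,acs} we keep the subtraction of the undelayed convection term, the estimate of $u(t)-u(t-\tau)$ through $u_t$, and the use of a continuation argument. Absorbing this increment into $\int\|u_t\|^2dt$ is the integrated form of a standard Lyapunov--Krasovskii device \cite{fri}; compare also the energy method of \cite{ku1}. Squaring the equation is the classical way to prove $L^2$ maximal regularity. Our contribution is to combine these tools into a single estimate that closes by itself.

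Section 2 fixes the notation and, so that no result of \cite{acs} is needed, reproves well-posedness. Section 3 contains the stability proof, and Section 4 concludes.

\section{Well-posedness}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(I)$. The space $V=H_0^2(I)$ carries the equivalent Hilbert norm given by
\[
\|f\|_V^2=\mu\|f_{xx}\|^2+\nu\|f_x\|^2+(af,f).
\]
The self-adjoint operator associated with this quadratic form is
\[
Af=\mu f_{xxxx}-\nu f_{xx}+af,\qquad \mathcal D(A)=H^4(I)\cap H_0^2(I).
\]
Since $V$ embeds compactly in $L^2(I)$, there is an orthonormal basis $(e_j)$ of $L^2(I)$ with $Ae_j=\lambda_je_j$ and $0<\lambda:=\lambda_1\le\lambda_2\le\cdots$. Setting $f_j=(f,e_j)$, we have $\|f\|_V^2=\sum\lambda_jf_j^2$ and $\|Af\|^2=\sum\lambda_j^2f_j^2$. Therefore
\begin{equation}\label{poinc}
\lambda\|f\|^2\le\|f\|_V^2,\qquad \lambda\|f\|_V^2\le\|Af\|^2,\qquad f\in\mathcal D(A).
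\end{equation}

If $f\in V$, then $f_x$ vanishes at both ends of $I$, so $2|f_x(x)|\le\int_I|f_{xx}|\le\sqrt\ell\,\|f_{xx}\|$ for every $x$. This gives the only product estimate that we need:
\begin{equation}\label{prod}
\|gf_x\|^2\le\kappa\,\|g\|^2\|f\|_V^2,\qquad g\in L^2(I),\ f\in V,\qquad\text{where }\kappa=\frac{\ell}{4\mu}.
\end{equation}

Let $S(t)=e^{-tA}$. As in \cite{acs}, a \emph{mild solution} of \eqref{P} is a function $u\in C([-\tau,\infty);V)$ that equals $v$ on $[-\tau,0]$ and satisfies
\begin{equation}\label{mild}
u(t)=S(t)v(0)-\int_0^tS(t-r)\big[u(r-\tau)u_x(r)\big]\,dr,\qquad t\ge0 .
\end{equation}
We first recall a classical fact about the linear equation.

\begin{lemma}\label{lin}
Let $u_0\in V$ and $f\in L^2(0,T;L^2(I))$. Then $u(t)=S(t)u_0+\int_0^tS(t-r)f(r)\,dr$ belongs to
\begin{equation}\label{reg}
C([0,T];V)\cap H^1(0,T;L^2(I))\cap L^2(0,T;\mathcal D(A)).
\end{equation}
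Moreover, $\|u\|_V^2$ is absolutely continuous and, almost everywhere in $(0,T)$, we have $u_t+Au=f$ and
\begin{equation}\label{square}
\frac{d}{dt}\|u\|_V^2+\|u_t\|^2+\|Au\|^2=\|f\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The coefficients of $u$ solve $u_j'+\lambda_ju_j=f_j$. Squaring and integrating, we get
\[
\lambda_ju_j(t)^2+\int_0^t\big((u_j')^2+\lambda_j^2u_j^2\big)\,dr=\lambda_ju_j(0)^2+\int_0^tf_j^2\,dr .
\]
The right-hand side is largest at $t=T$, where it is summable in $j$. Hence $\sum u_je_j$ converges in each of the three spaces in \eqref{reg}, and summation over $j$ gives the integrated form of \eqref{square}.
\end{proof}

\begin{theorem}\label{wp}
Assume \eqref{H}. For every $\tau>0$ and $v\in C([-\tau,0];V)$, problem \eqref{P} has exactly one mild solution. It satisfies the conclusions of Lemma \ref{lin} for every $T>0$, with $f(t)=-u(t-\tau)u_x(t)$.
\end{theorem}

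\begin{proof}
On $[0,\tau]$, equation \eqref{mild} says that $u$ is a fixed point of the affine map
\[
(\Phi z)(t)=S(t)v(0)-\int_0^tS(t-r)\big[v(r-\tau)z_x(r)\big]\,dr .
\]
By \eqref{prod} and Lemma \ref{lin}, $\Phi$ maps $C([0,\tau];V)$ into itself, and
\[
\|(\Phi z-\Phi\hat z)(t)\|_V^2\le L\int_0^t\|(z-\hat z)(r)\|_V^2\,dr,\qquad L=\kappa\sup_{-\tau\le s\le0}\|v(s)\|^2 .
\]
Thus $\Phi^n$ has Lipschitz constant at most $((L\tau)^n/n!)^{1/2}$, which is less than $1$ for large $n$. So $\Phi$ has a unique fixed point. By the semigroup property, the same argument applies successively on $[\tau,2\tau]$, $[2\tau,3\tau]$, and so on. Finally, $f\in C([0,\infty);L^2(I))$ by \eqref{prod}, so Lemma \ref{lin} applies on every interval $[0,T]$.
\end{proof}

\section{Exponential stability for small delays}

We begin with an elementary bound on the error caused by the delay.

\begin{lemma}\label{incr}
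Let $u\in C([-\tau,T];L^2(I))\cap H^1(0,T;L^2(I))$ satisfy $\|u\|\le R$ on $[-\tau,T]$. Then
\[
\int_0^Te^{\lambda t}\|u(t)-u(t-\tau)\|^2\,dt\le 4R^2\tau e^{\lambda\tau}+\tau^2e^{\lambda\tau}\int_0^Te^{\lambda t}\|u_t(t)\|^2\,dt .
\]
\end{lemma}

\begin{proof}
For $t\le\tau$, the integrand on the left is at most $4R^2e^{\lambda\tau}$. For $t>\tau$, it is at most $\tau e^{\lambda\tau}\int_{t-\tau}^te^{\lambda r}\|u_t(r)\|^2\,dr$, by the Cauchy--Schwarz inequality. Integrate in $t$, and note that a given $r$ lies in $[t-\tau,t]$ only for $t\in[r,r+\tau]$.
\end{proof}

We can now prove the main estimate. Any given history satisfies condition \eqref{data} below once $R$ is large enough, so this is not a smallness assumption.

\begin{theorem}\label{main}
Assume \eqref{H} and let $v\in C([-\tau,0];V)$. Choose $R>0$ such that, with $K=2\kappa R^2$,
\begin{equation}\label{data}
\sup_{-\tau\le s\le0}\|v(s)\|^2\le\frac{R^2}{4},\qquad \|v(0)\|_V^2\le\frac{KR^2}{4}.
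\end{equation}
If
\begin{equation}\label{small}
8K\tau e^{\lambda\tau}<1,
\end{equation}
then the mild solution of \eqref{P} satisfies
\[
E(t):=\|u(t)\|_V^2+K\|u(t)\|^2\le KR^2e^{-\lambda t},\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
Put $w(t)=u(t-\tau)$, and let $T>0$ be any time such that $\|u\|\le R$ on $[-\tau,T]$. By \eqref{prod}, both $\|wu_x\|^2$ and $\|uu_x\|^2$ are at most $\frac K2\|u\|_V^2$ on $[0,T]$. Theorem \ref{wp} justifies the following computations almost everywhere in $(0,T)$.

\smallskip
\noindent{\bf Step 1: the differential inequality.} Identity \eqref{square} gives
\[
\frac{d}{dt}\|u\|_V^2+\|u_t\|^2+\|Au\|^2=\|wu_x\|^2\le\frac K2\|u\|_V^2 .
\]
Next, multiply $u_t+Au=-wu_x$ by $2Ku$. Since $(u,uu_x)=\frac13\int_I(u^3)_x\,dx=0$, we obtain
\[
K\frac{d}{dt}\|u\|^2+2K\|u\|_V^2=2K(u-w,uu_x)\le K^2\|u-w\|^2+\frac K2\|u\|_V^2 .
\]
Add the two inequalities. As $\|Au\|^2+K\|u\|_V^2\ge\lambda E$ by \eqref{poinc}, the result is
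\begin{equation}\label{key}
E'+\lambda E+\|u_t\|^2\le K^2\|u-w\|^2 .
\end{equation}

\smallskip
\noindent{\bf Step 2: integration.} Multiply \eqref{key} by $e^{\lambda t}$, integrate over $(0,T)$ and apply Lemma \ref{incr}. By \eqref{small}, $K^2\tau^2e^{\lambda\tau}<1$, so the integral of $e^{\lambda t}\|u_t\|^2$ on the left absorbs the one on the right. Since $E(0)\le KR^2/2$ by \eqref{data}, a second use of \eqref{small} yields
\begin{equation}\label{end}
e^{\lambda T}E(T)\le E(0)+4K^2R^2\tau e^{\lambda\tau}<KR^2 .
\end{equation}
In particular, $\|u(T)\|<R$. The continuous function $\|u(t)\|$, which is at most $R/2$ on $[-\tau,0]$, therefore cannot reach the value $R$ for a first time. Hence $\|u\|<R$ at all times, and \eqref{end} holds for every $T>0$.
\end{proof}

The next statement contains \cite[Theorem 3.2]{acs}. Because the interval on which $v$ is defined varies with $\tau$, we make the constants depend on $v$ only through a bound on its norm.

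\begin{corollary}\label{cor}
Assume \eqref{H} and let $\rho>0$. There are positive constants $M$, $\hat\tau$ and $\tilde\omega$, depending only on $\rho,\ell,\mu,\nu$ and $a$, such that the mild solution of \eqref{P} satisfies \eqref{goal} whenever $0<\tau<\hat\tau$, $v\in C([-\tau,0];H_0^2(I))$ and $\sup_s\|v_{xx}(s)\|\le\rho$.
\end{corollary}

\begin{proof}
The norms $\|v(s)\|$ and $\|v(0)\|_V$ are bounded by constant multiples of $\rho$, and $KR^2=2\kappa R^4$. Hence \eqref{data} holds with $R^2=C(\rho+\rho^2)$, for some $C$ depending only on $\ell,\mu,\nu$ and $a$. Let $\hat\tau$ be the positive root of $8K\hat\tau e^{\lambda\hat\tau}=1$. Since $\mu\|u_{xx}\|^2\le E$, Theorem \ref{main} gives \eqref{goal} for $\tau<\hat\tau$, with
\[
\tilde\omega=\lambda,\qquad M=2R\sqrt{K/\mu}=\frac{\sqrt{2\ell}}{\mu}\,R^2 . \qedhere
\]
\end{proof}

\begin{remark}
(i) Wirtinger's inequality, applied to $e_1$ and to its derivative, shows that
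\[
\lambda\ge\frac{\mu\pi^4}{\ell^4}+\frac{\nu\pi^2}{\ell^2}+\operatorname*{ess\,inf}_I a .
\]
The rate produced by the proof in \cite{acs} is at most $\nu\pi^2/\ell^2$. Also, our $M$ is a constant multiple of $\rho+\rho^2$, while the one in \cite{acs} contains an exponential of the squared norm of the history.

(ii) From $8K\hat\tau=e^{-\lambda\hat\tau}\ge1-\lambda\hat\tau$ we get $\hat\tau\ge1/(8K+\lambda)$. Moreover, $\hat\tau\to\infty$ as $\rho\to0$. Thus, for each fixed delay, the zero solution is locally exponentially stable.

(iii) Lemma \ref{incr} uses $u_t$ only at positive times. This matters because the history is merely continuous in time, so $u(t)-u(t-\tau)$ need not be an integral of $u_t$ when $t<\tau$.
\end{remark}

\section{Conclusion}

Under \eqref{H}, and for delays that are small in terms of the history, exponential decay in $H^2$ for problem \eqref{P} follows from one integration of \eqref{key}. The argument uses only the self-adjointness and positivity of $A$, the product estimate \eqref{prod} and the identity $(u,uu_x)=0$. This is why it needs no smallness of $\nu$ and no condition on the derivatives of $a$. It gives no decay when the history and the delay are both large, and we do not address that case.

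\begin{thebibliography}{99}

\bibitem{acs} K. Ammari, B. Chentouf and N. Smaoui, Qualitative and numerical study of the stability of a nonlinear time-delayed dispersive equation, arXiv:2007.12598 (2020).

\bibitem{acs2} K. Ammari, B. Chentouf and N. Smaoui, Well-posedness and stability of a nonlinear time-delayed dispersive equation via the fixed point technique: a case study of no interior damping, {\em Math. Methods Appl. Sci.}, 45 (2022), 4555--4566.

\bibitem{cgk} R. de A. Capistrano-Filho, F. A. Gallego and V. Komornik, A qualitative study of the generalized dispersive systems with time-delay: the unbounded case, arXiv:2303.06693 (2023).

\bibitem{fri} E. Fridman, {\em Introduction to Time-Delay Systems: Analysis and Control}, Birkh\"auser, 2014.

\bibitem{ku1} T. Kubo and Y. Ueda, Existence theorem for global in time solutions to Burgers equation with a time delay, {\em J. Differential Equations}, 333 (2022), 184--230.

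\bibitem{ku2} T. Kubo and Y. Ueda, Large time behavior of solutions to Burgers equation with a time delay, {\em Commun. Math. Anal. Appl.}, 4 (2025), 392--418.

\bibitem{liu} W. J. Liu, Asymptotic behavior of solutions of time-delayed Burgers' equation, {\em Discrete Contin. Dyn. Syst. Ser. B}, 2 (2002), 47--56.

\bibitem{sm} N. Smaoui and M. Mekkaoui, The generalized Burgers equation with and without a time delay, {\em J. Appl. Math. Stoch. Anal.}, 2004, no.~1, 73--96.

\bibitem{tw} Y. Tang and M. Wang, A remark on exponential stability of time-delayed Burgers equation, {\em Discrete Contin. Dyn. Syst. Ser. B}, 12 (2009), 219--225.

\bibitem{zhu} C. Zhu, Asymptotic behavior of solutions for the time-delayed Kuramoto--Sivashinsky equation, {\em Z. Anal. Anwend.}, 33 (2014), 429--439.

\end{thebibliography}

\end{document}
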